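# Dynamic Assortment Personalization with Free Exploration: The Optimal Order of Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer shows each arriving customer at most $K$ of $n$ items. Customers belong to $m$ observed types and follow multinomial logit models whose $m\times n$ preference matrix has rank $r$. Kallus and Udell gave a regret bound of order $r\max(m,n)\log T/\delta^2$ for a limited range of horizons $T$, where $\delta$ is the revenue gap.

We show that logarithmic regret need only be paid for what the optimal assortments fail to reveal. We measure this by a type deficiency $m_0\le m$ and an item deficiency $n_0\le n-r$. For fixed $r$ and $K$, and bounded, well-conditioned preferences, we give a polynomial-time algorithm whose coefficient of $\log T$ is $O((m_0+n_0)/\delta)$, and we prove a matching lower bound.

For a fixed gap, the regret is $O(m+(m_0+n)\log T)$ at every horizon. This is optimal up to a constant factor once $T$ is polynomially larger than $m+n$. If $K\ge r$ and the items are in general position, the coefficient of $\log T$ does not depend on the number of types. If both deficiencies vanish, the regret is bounded in $T$.

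## 1. Introduction

A retailer who does not know its customers' tastes must sometimes show an inferior assortment in order to learn them. If every customer type is treated separately, there are $mn$ preferences to test, and the cost grows as $mn\log T$. Kallus and Udell (2020) proposed linking the types through a low-rank preference matrix. Their regret bound charges $\log T$ for each of roughly $r(m+n)$ latent parameters.

That count ignores a source of information. An optimal assortment costs nothing to offer, and the resulting choices reveal the customer's utility for every item in it. These utilities may determine the customer's latent features. Overlaps between the optimal assortments of different customers may determine the latent features of the items as well. This paper finds the order of the regret that remains when this information is used.

### 1.1 Problem setting

**Choices and identities only.** The retailer sees who arrives and what is bought. No features of types or items are given.

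**Many types.** A type is often a single account, so $m$ can be far larger than $n$. It therefore matters whether a type costs a fixed amount or an amount that grows with $T$.

**Strong factors.** We allow utilities of constant size and assume that all $r$ factors are strong. Kallus and Udell do not make the second assumption. Theorem 5 shows that, with utilities of constant size, a bound of order $(m+n)\log T$ is false if the assumption is dropped.

### 1.2 Our approach

Each type has an *incumbent* assortment, which is reviewed from time to time. Three ideas make the reviews cheap.

1. We learn the item features from short sessions of visits. Each type then raises its own confidence step by step. Once its incumbent is optimal and informative, further reviews are free. This removes every logarithm from the term in $m$.
2. Overlapping incumbents reveal linear relations among items. We explore only the directions that these relations leave open.
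3. In the long run, we use costly assortments only to learn features to accuracy $\sqrt\delta$. We estimate the remaining error through nearly optimal assortments, after cancelling its second-order part with an independent sample. This reduces $1/\delta^2$ to $1/\delta$.

The appendices contain the proofs.

## 2. Problem statement

The revenues $W\in[0,1]^{m\times n}$ are known, and $m,n\ge2$. The preferences $\Theta\in\mathbb R^{m\times n}$ and the arrival distribution $\mu$ are unknown. In period $t$:

1. A type $i_t\sim\mu$ arrives, independently of the past, and is observed.
2. The retailer offers an assortment $S_t\subset[n]$ with $|S_t|\le K$.
3. The customer chooses $j_t\in S_t\cup\{0\}$. Item $j$ has weight $e^{\Theta_{i_tj}}$, and the no-purchase option $0$ has weight one.
4. The retailer observes $j_t$ and earns $W_{i_tj_t}$ in expectation, where $W_{i0}=0$.

**Notation.** We write $\Theta_i$ for row $i$ and $\mathcal R\subset\mathbb R^n$ for the row space. The norm $\|\cdot\|_\infty$ is the largest absolute entry, and $\|\cdot\|$ is the Euclidean or spectral norm. Let
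$$F_i(S;\theta)=\frac{\sum_{j\in S}W_{ij}e^{\theta_j}}{1+\sum_{j\in S}e^{\theta_j}},\qquad F_i(S)=F_i(S;\Theta_i).$$
The *loss* of $S$ is $\Delta_i(S)=\max_{|S'|\le K}F_i(S')-F_i(S)$.

**Definition 1.** The regret of an algorithm is $\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\Delta_{i_t}(S_t)$.

**Assumption 1.** The retailer knows $r\ge1$, $B\ge1$, $\sigma\in(0,1]$, $\rho\ge1$ and $\delta\in(0,1/2]$ such that
$$\operatorname{rank}\Theta\le r,\qquad \|\Theta\|_\infty\le B,\qquad \sigma_r(\Theta)\ge\sigma\sqrt{mn},\qquad \mu_i\ge\frac1{\rho m}\ \text{ for all }i,$$
and every nonzero loss is at least $\delta$.

Optimal assortments need not be unique. We also use a tuning parameter $\kappa\ge1$. The letters $C$ and $c$ denote positive constants that may change from line to line. Both $C$ and $1/c$ are bounded by polynomials in $r,K,e^B,1/\sigma,\rho,\kappa$. They never depend on $m,n,\delta$ or $T$.

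**Results.** The deficiencies $m_0$ and $n_0$ are defined in Section 3. Our algorithm does not know them.

**Theorem 1 (Informal).** *One algorithm, which does not know the horizon, satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Regret}(T)}{\log T}\le C\,\frac{m_0+n_0}{\delta}.$$
*For fixed $\delta$, it also satisfies $\mathrm{Regret}(T)=O(m+(m_0+n)\log T)$ for all $T\ge2$.*

**Theorem 2 (Informal).** *The first bound is optimal over instances with deficiencies at most $m_0$ and $n_0$. For $T\ge((m+n)/\delta^2)^{1+\varepsilon}$, the second is optimal over instances with type deficiency at most $m_0$.*

The formal statements are Theorems 6 and 4.

### 2.1 Related work

For one type, Rusmevichientong et al. (2010) and Sauré and Zeevi (2013) established polylogarithmic and logarithmic regret. The latter already charge only for potentially optimal items outside the optimal assortment. Agrawal et al. (2019) removed the need to know the gap, and Yang (2021) obtained bounds linear in the inverse item gaps. Running these methods type by type costs order $mn\log T$.

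The closest work is Kallus and Udell (2020). Their main regret theorem (Theorem 6 of the arXiv version) assumes $\|\Theta\|_\infty\le\alpha/\sqrt{mn}$. It has leading term
$$2^{22}K^6\rho^3\,\frac{\alpha^2e^{16\alpha}}{\delta^2}\,r(m+n)\log T$$
and holds up to a finite horizon. The normalization matters when comparing bounds. If $\|\Theta\|_\infty<\delta/2$, then by (1) below any assortment that is optimal for the zero matrix is already optimal. Otherwise $\alpha^2/\delta^2\ge mn/4$. Our constants depend instead on the unscaled bound $B$. Lee et al. (2024) study low-rank assortment selection with observed features of dimensions $d_1,d_2$, and obtain regret $\tilde O(r(d_1+d_2)\sqrt T)$.

For low-rank bandits with scalar rewards, Jain and Pal (2023) obtain inverse-gap dependence at rank one. Baby and Pal (2024) extend this to matrices with a few extreme items. Both bounds carry logarithmic factors for every user. Stojanovic et al. (2023) obtain regret of roughly $(m+n)\log^3T/\delta^2$ when the learner chooses both the row and the column. Jedra et al. (2024) obtain $\tilde O((m+n)^{3/4}\sqrt T)$ for random contexts and well-conditioned matrices of fixed rank, by reduction to a misspecified linear bandit. Misspecification can be amplified by the square root of the dimension (Lattimore et al. 2020). Our third idea is designed to avoid that amplification.

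Graves and Lai (1997) describe the best coefficient of $\log T$ in a structured problem by an optimization program. General algorithms attain it under regularity conditions (Combes et al. 2017, Dong and Ma 2023). These results do not evaluate the program for our model or give a near-linear initial cost. For linear bandits with *known* features, Hao et al. (2020) and Papini et al. (2021) show that regret is bounded when the optimal actions span the feature space. Kang and Kumar (2023) replace known features by an oracle for linear relations among users. We borrow the idea of free exploration from this work. Here the features and the relations must both be learned from choices.

We use several other existing ideas:

- unbiased estimation by inverse binomial sampling (DeGroot 1959, van Opheusden et al. 2020);
- volumetric spanners (Hazan and Karnin 2016) and their construction by local search (Bhaskara et al. 2023);
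- subspace estimation from two entries per row (Cao et al. 2023);
- identification of a subspace from relations on $r+1$ coordinates (Pimentel-Alarcón et al. 2015);
- successive elimination (Even-Dar et al. 2006).

## 3. The Low-Rank Model and What Optimal Assortments Reveal

**Definition 2 (Type deficiency).** A set $S$ is *$\kappa$-spanning* if $\|\theta\|_\infty\le\kappa\|\theta_S\|_\infty$ for all $\theta\in\mathcal R$. A type is *deficient* if it has an optimal assortment of size exactly $K$ that is not $\kappa$-spanning. Let $m_0$ be the number of deficient types.

Next fix assortments $S_1,\dots,S_m$, one per type. For each set $J$ of $r+1$ items contained in some $S_i$, form the *block*
$$M_J=(\Theta_{ij})_{i:\,J\subset S_i,\ j\in J}.$$
If $M_J$ has rank $r$, its kernel is spanned by a unit vector $z_J$, which we extend by zeros to $\mathbb R^n$. The rows of $M_J$ then span those of $\Theta_{[m],J}$, so $\Theta z_J=0$. Let $Z$ be the matrix with rows $z_J^\top$. It may have no rows.

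**Definition 3 (Item deficiency).** Let $n_0$ be the largest value of $n-r-\operatorname{rank}Z$ over all choices of optimal $S_1,\dots,S_m$. Over the same choices, let $\gamma>0$ be the minimum of $1$, the values $\sigma_r(M_J)$ for blocks of rank $r$, and the nonzero singular values of $Z$.

### 3.1 Implications of the model

Small deficiencies arise in natural settings.

**Proposition 1.** *(a) Suppose that $K\ge r$ and every $r$ columns of $\Theta$ are linearly independent. Then $m_0=0$ for all $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on $\mathcal R$.*

*(b) Let $2\le r<K\le n$, $W\equiv1$ and $\Theta_{ij}=u_i^\top v_j$. Suppose that every $r$ of the $v_j$ are independent, and that the differences $v_j-v_{j'}$, $j<j'$, are nonzero and pairwise nonparallel. Draw the $u_i$ independently from a positive density on a bounded open convex set. Almost surely, for all large $m$, the deficiency $n_0$ equals the number of items that belong to no optimal assortment.*

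The value $\kappa_0$ may grow with $n$. A smaller $\kappa$ can always be used, at the price of counting types with poorly conditioned assortments in $m_0$.

### 3.2 The static estimation problem

We first turn choices into unbiased observations. To *probe* $(i,j)$ through an assortment $S\ni j$, offer $S$ at successive visits of type $i$ until both $j$ and $0$ have been chosen. Let $a$ count the choices of $j$ before the first $0$. Let $a'$ count the choices of $0$ before the first $j$. The probe returns $h(a)-h(a')$, where $h(a)=\sum_{k=1}^a1/k$. Unless stated otherwise, $S=\{j\}$.

**Lemma 1 (Probes).** *A probe has mean $\Theta_{ij}$ and second moment at most $C$. Its absolute value is at most its number of visits, which exceeds $t$ with probability at most $2e^{-ct}$. Given any history, an unfinished probe needs at most $C$ further visits and $Cm$ further periods in expectation.*

Consider a combination $\sum A_{ij}\Theta_{ij}$ with $\sum|A_{ij}|\le C$. To *sample* it, probe an entry drawn in proportion to $|A_{ij}|$, and multiply the result by its sign and by $\sum|A_{ij}|$. The sample is unbiased and has second moment at most $C$.

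To *measure* the combination to accuracy $\epsilon\le1$ with confidence $x\ge1$, take the median of $\lceil8x\rceil$ averages of $\lceil C/\epsilon^2\rceil$ samples each. By the inequalities of Chebyshev and Hoeffding, the error exceeds $\epsilon$ with probability at most $e^{-x}$.

The static problem is to estimate $\mathcal R$. Call $\bar V\in\mathbb R^{n\times r}$ *$\xi$-accurate* if some $V\in\mathbb R^{n\times r}$ with column space $\mathcal R$ satisfies
$$\|(\bar V-V)y\|_\infty\le\xi\|Vy\|_\infty\qquad\text{for all }y\in\mathbb R^r.$$

#### 3.2.1 Our estimator

Given $\xi$ and $x$, set $\epsilon=c\xi$, $b=\lceil C\log(1/\epsilon)\rceil$ and $Q=\lceil C(m+nx/\epsilon^2)\rceil$. Run the following experiment twice, for $2bQ$ periods each time.

Cut the visits of each type into *sessions* of length $2b$. For each session, draw items $j,j'$ independently and uniformly. Offer $\{j\}$ for $b$ visits and then $\{j'\}$ for $b$ visits. Let $\omega,\omega'$ be the two probe values, with an unfinished probe counted as zero. Form
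$$\hat\Sigma=\frac{n^2}{Q}\sum_{\text{completed sessions}}\omega\omega'\,e_je_{j'}^\top.$$

Call the two results $\hat\Sigma_1$ and $\hat\Sigma_2$. Multiply the matrix of the top $r$ right singular vectors of $\hat\Sigma_1$ by $\sqrt n$. Project each row onto the ball of radius $B/\sigma$, and call the result $\bar Y$. Return $\bar V=\hat\Sigma_2\bar Y/n$.

#### 3.2.2 Recovery guarantee for the item features

**Theorem 3.** *Let Assumption 1 hold, $0<\xi\le1/2$ and $x\ge1$. The estimator uses at most $C(m+nx/\xi^2)\log(1/\xi)$ periods. Its output is $\xi$-accurate with probability at least $1-Cne^{-x}$.*

The term in $m$ does not depend on the confidence, because the estimator never waits for every type to appear.

## 4. The Dynamic Assortment Personalization Problem

We use two elementary facts. For every $S$, $\theta$, $\theta'$ and real $z$,
$$|F_i(S;\theta)-F_i(S;\theta')|\le\|\theta_S-\theta'_S\|_\infty,\tag{1}$$
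$$F_i(S;\theta)-z=\frac{\sum_{j\in S}e^{\theta_j}(W_{ij}-z)-z}{1+\sum_{j\in S}e^{\theta_j}}.\tag{2}$$
For (1), note that $\partial F_i/\partial\theta_j$ is the choice probability of $j$ times $W_{ij}-F_i$. Identity (2) is a rearrangement.

### 4.1 Limits for every algorithm

**Theorem 4.** *Fix $r$ and $K$. Let $m,n\ge8(r+K)$ and $\delta\le c$, and take integers $0\le m_1\le m$ and $0\le n_1\le n-r$. Require $m_1=m$ if $K<r$. Require $n_1=n-r$ unless $K>r$ and $m\ge2rn$.*

*There is a finite family of instances satisfying Assumption 1, with $B=\kappa=2$, $\rho=1$, $\sigma=1/(6r)$, $m_0\le m_1$ and $n_0\le n_1$, that has the following property. For every algorithm and every $T\ge(m+n)/\delta^2$, some member of the family has*
$$\mathrm{Regret}(T)\ge\frac c\delta\left(m+(m_1+n_1)\log\frac{T\delta^2}{m+n}\right).$$

**Theorem 5.** *For every $K$ there are $\delta,c>0$ with the following property. Let $n\ge2K$ and $n\le T\le m^2n$. Every algorithm has regret at least $c\sqrt{nT}$ on some instance with uniform arrivals, $\operatorname{rank}\Theta\le1$, $\|\Theta\|_\infty\le1$ and gap at least $\delta$.*

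#### 4.1.1 Proof sketch for Theorems 4 and 5

We choose revenues so that certain items narrowly miss the optimal assortment. A change of size $O(\delta)$ in one row or column makes such an item worth offering. If the change affects an item that is already offered, detecting it has a fixed cost of order $1/\delta$. Otherwise only suboptimal assortments can detect it, and the cost is logarithmic. For Theorem 5, the change is confined to one item and a small group of types.

#### 4.1.2 Discussion of Theorems 4 and 5

At $m=n$ and $T=n^2$, Theorem 5 gives regret of order at least $n^{3/2}$. Thus low rank, bounded utilities and a constant gap do not by themselves permit regret $O((m+n)\log T)$. Theorem 4 identifies the cost that remains when the factors are strong.

### 4.2 An algorithm that uses free information

**Lemma 2 (Spanners).** *Let $(\phi_p)$ be a finite family of vectors in a space of dimension $D$.*

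*(a) One can find in polynomial time a multiset $\mathcal P$ of at most $3D$ indices, called a spanner, such that every $\phi_p$ equals $\sum_{p'\in\mathcal P}w_{pp'}\phi_{p'}$ with $\sum_{p'}w_{pp'}^2\le1$.*

*(b) Suppose that independent observations with mean $\vartheta_p$ and variance at most $\epsilon^2$ are available for every $p$. Suppose also that $|\vartheta_p-\langle\phi_p,\beta\rangle|\le\epsilon/\sqrt D$ for some $\beta$ and all $p$. Draw one observation $O_{p'}$ for each member of $\mathcal P$ and form $\sum_{p'}w_{pp'}O_{p'}$. For each $p$, the median of $\lceil8x\rceil$ repetitions is within $5\epsilon$ of $\vartheta_p$ with probability at least $1-e^{-x}$.*

We call the procedure in (b) *spanner regression*. Set
$$L=\lceil\log_2(4/\delta)\rceil,\quad \epsilon_s=2^{-s},\quad \Lambda=3\kappa+3r+1,\quad \eta=\frac{\delta}{4(1+Ke^B)},\quad \xi_0=\frac{\delta}{16\Lambda B}.$$
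Thus $\delta/8<\epsilon_L\le\delta/4$.

**Algorithm 1 (Review of type $i$).** The inputs are features $\bar V$ with rows $\bar v_j$, a confidence $x$, and possibly an incumbent $S$. Without an incumbent, start at step 3 and treat the span test as failed.

1. *Threshold test.* Offer $S$ at $\lceil x/\eta^2\rceil$ visits, and let $\hat z$ be the average of $W_{ij_t}$. If $W_{ij}\ge\hat z-\eta$ for all $j\in S$ and $W_{ij}\le\hat z+\eta$ for all $j\notin S$, return $S$.
2. *Span test.* The incumbent passes if every $\bar v_j$ is a combination of $(\bar v_l)_{l\in S}$ whose coefficients have $\ell_1$ norm at most $3\kappa$.
3. *Elimination.* Start with $E_1=[n]$, and give item $j$ the *witness* assortment $\{j\}$. At each level $s=1,\dots,L$:
   - If the span test passed, let $J=S$. Otherwise let $J$ be a spanner of $(\bar v_j)_{j\in E_s}$. Using the corresponding coefficients, write $\bar v_j=\sum_{l\in J}\lambda_{jl}\bar v_l$ for $j\in E_s$. Define
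   $$g_{ij}=e_j-\sum_{l\in J}\lambda_{jl}e_l,\qquad R_{ij}=\Theta_ig_{ij}.$$
   - Measure each $\Theta_{il}$, $l\in J$, to accuracy $\epsilon_s/(2\Lambda)$ with confidence $x+2(L-s)+\log(K+3r)$. Probe through $S$ if the span test passed, and through the witness of $l$ otherwise.
   - Obtain estimates $\hat R_{ij}$ of the *residuals* $R_{ij}$ from Algorithm 2. Set $\hat\theta_j^s=\sum_l\lambda_{jl}\hat\Theta_{il}+\hat R_{ij}$. If $s>1$, clip this value to within $\epsilon_{s-1}$ of $\hat\theta^{s-1}_j$.
   - Let $\hat S_s$ maximize $\hat F_s=F_i(\cdot\,;\hat\theta^s)$ over assortments in $E_s$. The new witness of $j$ maximizes $\hat F_s$ over those that contain $j$. Put $j$ in $E_{s+1}$ if this value is at least $\hat F_s(\hat S_s)-2\epsilon_s$.
4. Return $\hat S_L$.

By construction, $\bar V^\top g_{ij}=0$ and $\|g_{ij}\|_1\le\Lambda$.

For the full algorithm, let $\zeta=c\sqrt\delta$ with $c$ sufficiently small. Choose $C_0$ sufficiently large, after all other constants, and set
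$$N_0=(C_02^Kmn/\delta)^4,\qquad N_{k+1}=N_k^2,\qquad x_k=30\log N_k.$$

**Algorithm 2 (Dynamic assortment personalization).**

*Initialization.* Compute $\bar V$ by Theorem 3, with accuracy $\xi_0$ and confidence $x_0$.

*Warm-up.* On its own visits, each type runs reviews with $x=1,2,4,\dots$, ending with the first $x\ge x_0$. These reviews use $\bar V$ and $\hat R=0$. Each output is the incumbent for the next review. A type that has finished receives its incumbent until all types have finished.

*Epochs $k=1,2,\dots$.* Put $N=N_k$, and use confidence $x=x_k$ and fresh data throughout. Run probes and tests one at a time. Customers who are not needed for them receive their incumbents.

1. *Exploit.* Offer the incumbents for $N$ periods.
2. *Find relations.* For each type, measure the utilities of the items in its incumbent to accuracy $N^{-5}$, probing through the incumbent. This gives estimated blocks $\hat M_J$. Keep those with $\sigma_r(\hat M_J)\ge1/N$. Let the rows of $\hat Z$ be their $(r+1)$st right singular vectors, extended by zeros. Let $\mathcal L$ be the span of the eigenvectors of $\hat Z^\top\hat Z$ with eigenvalue below $N^{-2}$. Write $d=\dim\mathcal L$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$.
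3. *Shortcut.* If $d\le r$, take a basis of $\mathcal L$ as $\bar V$, padded with zero columns if necessary. Review all types with $\hat R=0$ and go to step 7.
4. *Find anchors.* Draw $q=\lceil32(B/\sigma)^4\rceil$ types $i_a$ and $q$ items $j_a$, independently and uniformly. Measure the entries of $A=(\Theta_{i_aj_{a'}})$ to accuracy $\sigma/8$. Repeat until $\sigma_r(\hat A)\ge3\sigma q/8$. Let $P,P'\in\mathbb R^{q\times r}$ hold the top left and right singular vectors of $\hat A$, with rows $P_a,P'_a$. Set
$$X=q^{-1/2}\sum_ae_{i_a}P_a,\qquad Y=q^{-1/2}\sum_ae_{j_a}P'_a.$$
Their columns have $\ell_1$ norm at most one. Hence we can sample every entry of
$$U=\Theta Y,\qquad V=\Theta^\top X,\qquad H=X^\top\Theta Y.$$
Write $u_i^\top$ for row $i$ of $U$.
5. *Estimate coarsely.*
   - Measure the entries of $H$ to accuracy $c/\sqrt d$, obtaining $\hat H$.
   - Estimate each column of $V$ by spanner regression with $\phi_j=\Pi e_j$ and $\epsilon=\zeta/5$. Each observation is an average of $C/\zeta^2$ samples. Call the result $\bar V$.
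   - Run the two tests of every type's review. For each type that continues, form an estimate $\bar u_i$ of $u_i$ as follows. If the span test passed, measure the incumbent's utilities through the incumbent to accuracy $\zeta$, extend them to all items with the span test's coefficients, and apply $Y^\top$. Otherwise measure the coordinates of $u_i$ to accuracy $\zeta$.
6. *Correct.* Run the eliminations of all continuing types level by level. At level $s$, obtain $\hat R_{ij}$ for all active pairs $(i,j)$ from one spanner regression. It uses $\epsilon=\epsilon_s/12$, features $\phi_{ij}=\Pi g_{ij}\bar u_i^\top$, and observations
$$O_{ij}=\tilde R_{ij}-(\tilde u_i-\bar u_i)^\top\hat H^{-1}\tilde f_{ij}.\tag{3}$$
Here $\tilde R_{ij}$ averages $C/\epsilon^2$ samples of $R_{ij}$. Item $j$ is probed through its witness, and the items of $J$ are probed as in Algorithm 1. The vectors $\tilde u_i$ and $\tilde f_{ij}$ average $C/\epsilon$ samples of each coordinate of $u_i$ and $f_{ij}=V^\top g_{ij}$. All three averages are drawn afresh for each observation. Use a pseudoinverse if $\hat H$ is singular.
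7. *Update.* Replace the incumbents by the outputs of the reviews.

For fixed $r$, every computation takes polynomial time in the real-arithmetic model. There are at most $mK^{r+1}$ blocks, and the span tests are linear programs. The assortment problems are linear-fractional problems with a cardinality constraint (Megiddo 1979, Rusmevichientong et al. 2010).

**Theorem 6.** *Under Assumption 1, Algorithm 2 satisfies, for every $T\ge2$,*
$$\mathrm{Regret}(T)\le\frac C\delta\Big(m+(m_0+n_0)\log T+n\log\min\{T,1/\gamma\}\Big)+\frac{Cn}{\delta^2}\log\frac{mn}{\delta}\log\frac1\delta.$$

#### 4.2.1 Proof sketch for Theorem 6

In the warm-up, a type that is not deficient pays for a review only when an earlier estimate or the threshold test was wrong. The probability of this falls exponentially in $x$, while the cost grows linearly. Such a type therefore costs $O(1/\delta)$ in total.

In an epoch, the residuals are approximately a linear model of dimension $rd$, and $d\le r+n_0$ once $N\ge2/\gamma$. The approximation error is a product of two errors of size $\sqrt\delta$. Spanner regression could amplify it by $\sqrt{rd}$. The second term of (3) cancels this product in expectation, up to a remainder that is harmless even after amplification. An observation uses $O(\epsilon^{-2})$ visits of loss $O(\epsilon)$ and $O(1/\epsilon)$ arbitrary visits, so it costs $O(1/\epsilon)$.

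#### 4.2.2 Discussion of Theorem 6

The coefficient of $\log T$ is at most $C(m_0+n_0)/\delta$, however small $\gamma$ is. The family in Theorem 4 is finite and does not depend on $T$. So every algorithm has $\limsup_T\mathrm{Regret}(T)/\log T\ge c(m_1+n_1)/\delta$ on one of its members, and the coefficient has the optimal order.

If $T\ge\max(m,n)/\delta$, then $\log(mn/\delta)\le2\log T$. For smaller $T$ the regret is at most $\max(m,n)/\delta$. This gives the second claim of Theorem 1. The table shows the worst-case regret for fixed constants and a fixed small gap, when $T\ge((m+n)/\delta^2)^{1+\varepsilon}$.

| Instances | Optimal regret |
|---|---|
| No restriction on the deficiencies | $\Theta((m+n)\log T)$ |
| $K\ge r$ and $m_0=0$ | $\Theta(m+n\log T)$ |
| $m_0=n_0=0$ | Bounded in $T$ |

In the second row, the gain over $\max(m,n)\log T$ is a factor of order $\min\{m/n,\log T\}$ when $m\ge n$. It is already present at horizons below $mn$.

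## 5. Conclusion

Under strong low-rank structure, the long-run cost of personalization is governed by the types and item directions that optimal assortments leave undetermined. Each costs order $\log T/\delta$ in the worst case.

Some limitations remain. We have not matched the last two terms of Theorem 6 in general, and both are bounded in $T$. The dependence on $r$ is polynomial, whereas Kallus and Udell's displayed dependence is linear. The constants have not been optimized or tested numerically. Like theirs, our algorithm needs a lower bound on the gap. It also needs the exact rank and a lower bound on the strength of the factors.

## References

- Agrawal S, Avadhanula V, Goyal V, Zeevi A (2019). MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*.
- Baby D, Pal S (2024). Online matrix completion: A collaborative approach with hott items. arXiv:2408.05843.
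- Bhaskara A, Mahabadi S, Vakilian A (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.
- Cao S, Liang P, Valiant G (2023). One-sided matrix completion from two observations per row. *ICML*.
- Combes R, Magureanu S, Proutiere A (2017). Minimal exploration in structured stochastic bandits. *NeurIPS*.
- DeGroot MH (1959). Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*.
- Dong K, Ma T (2023). Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*.
- Even-Dar E, Mannor S, Mansour Y (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Graves TL, Lai TL (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control and Optimization*.
- Hao B, Lattimore T, Szepesvári C (2020). Adaptive exploration in linear contextual bandit. *AISTATS*.
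- Hazan E, Karnin Z (2016). Volumetric spanners: An efficient exploration basis for learning. *JMLR*.
- Jain P, Pal S (2023). Online low rank matrix completion. arXiv:2209.03997.
- Jedra Y, Réveillard W, Stojanovic S, Proutiere A (2024). Low-rank bandits via tight two-to-infinity singular subspace recovery. arXiv:2402.15739.
- Kallus N, Udell M (2020). Dynamic assortment personalization in high dimensions. *Operations Research*. arXiv:1610.05604.
- Kang EH, Kumar PR (2023). Bounded (O(1)) regret recommendation learning via synthetic controls oracle. arXiv:2301.12571.
- Lattimore T, Szepesvári C (2020). *Bandit Algorithms*. Cambridge University Press.
- Lattimore T, Szepesvári C, Weisz G (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Lee SJ, Sun WW, Liu Y (2024). Low-rank online dynamic assortment with dual contextual information. arXiv:2404.17592.
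- Megiddo N (1979). Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*.
- Papini M, Tirinzoni A, Restelli M, Lazaric A, Pirotta M (2021). Leveraging good representations in linear contextual bandits. *ICML*.
- Pimentel-Alarcón D, Boston N, Nowak R (2015). Deterministic conditions for subspace identifiability from incomplete sampling. *ISIT*.
- Rusmevichientong P, Shen ZJM, Shmoys DB (2010). Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*.
- Sauré D, Zeevi A (2013). Optimal dynamic assortment planning with demand learning. *M&SOM*.
- Stojanovic S, Jedra Y, Proutiere A (2023). Spectral entry-wise matrix estimation for low-rank reinforcement learning. arXiv:2310.06793.
- Tropp JA (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
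- van Opheusden B, Acerbi L, Ma WJ (2020). Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLoS Computational Biology*.
- Yang J (2021). Fully gap-dependent bounds for multinomial logit bandit. arXiv:2011.09998.

# Appendices

## A. Proofs for Section 3

Write $\Theta=U_*V_*^\top$ with $V_*^\top V_*=nI$. The rows $u_i^*$ and $v_j^*$ satisfy
$$\|u_i^*\|\le B,\qquad U_*^\top U_*\succeq\sigma^2mI,\qquad\|v_j^*\|\le B/\sigma.\tag{4}$$
Indeed, $\|u_i^*\|=\|\Theta_i\|/\sqrt n$, and $\sigma\sqrt m\,\|v_j^*\|\le\|U_*v_j^*\|\le B\sqrt m$.

**Proof of Lemma 1.** Among the choices that fall in $\{j,0\}$, item $j$ has probability $p=e^{\Theta_{ij}}/(1+e^{\Theta_{ij}})$. Hence $\mathbb P(a\ge k)=p^k$ and
$$\mathbb Eh(a)=\sum_{k\ge1}p^k/k=-\log(1-p).$$
Likewise $\mathbb Eh(a')=-\log p$, so the difference has mean $\Theta_{ij}$. At each visit, both $j$ and $0$ have probability at least $e^{-B}/(1+Ke^B)$. This gives the tail bound and the bound on remaining visits. The other claims follow from $h(a)\le a$ and $\mu_i\ge1/(\rho m)$. ∎

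**Proof of Theorem 3.** We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $A_t$ be independent centered $n\times n$ matrices with $\|A_t\|\le a$. Let $v$ bound the norms of both $\sum\mathbb EA_tA_t^\top$ and $\sum\mathbb EA_t^\top A_t$. Then
$$\mathbb P\Big(\Big\|\sum A_t\Big\|\ge u\Big)\le2n\exp\Big(-\frac{u^2}{2v+2au/3}\Big).$$

*Arrivals.* Consider one run, and let $\beta=\sigma^2/(2B^2)$. By a Chernoff bound, a fixed set $I$ of $\lceil\beta m\rceil$ types makes fewer than $bQ|I|/(\rho m)$ visits with probability at most $e^{-\beta Q/(4\rho)}$. There are at most $2^m$ such sets. So with probability at least $1-e^{-x}$, all but $\beta m$ types make at least $bQ/(\rho m)$ visits. Each of these types completes at least $Q/(4\rho m)$ sessions.

Condition on arrival sequences with this property in both runs. The sessions are then independent. Let $\pi_i$ be the number of sessions completed by type $i$ in a run, divided by $Q$. Then $\sum_i\pi_i\le1$. Define
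$$\Sigma=\sum_i\pi_i\Theta_i^\top\Theta_i=V_*GV_*^\top,\qquad G=\sum_i\pi_iu_i^*u_i^{*\top}.$$
By (4),
$$G\succeq\frac{\sigma^2m-\beta mB^2}{4\rho m}I=\frac{\sigma^2}{8\rho}I.$$

*The first run.* By Lemma 1 and Cauchy–Schwarz, truncation changes the mean of a probe by at most $\epsilon$. Given the items of a session, $\omega$ and $\omega'$ are independent. Hence $\|\mathbb E\hat\Sigma-\Sigma\|_\infty\le C\epsilon$.

We also have $|\omega\omega'|\le b^2$ and, given the items, $\mathbb E(\omega\omega')^2\le C$. Bernstein's inequality applies with $a=2n^2b^2/Q$ and $v=Cn^3/Q$. Since $b^2\epsilon\le C$, with probability at least $1-2ne^{-x}$,
$$\|\hat\Sigma_1-\Sigma_1\|\le Cn(\epsilon+b^2\epsilon^2)\le Cn\epsilon.$$
The matrix $\Sigma_1$ has row space $\mathcal R$, and $\sigma_r(\Sigma_1)\ge\sigma^2n/(8\rho)$. Each of the top $r$ right singular vectors of $\hat\Sigma_1$ has the form $\hat\Sigma_1^\top w/\hat\sigma$, with $\|w\|=1$ and $\hat\sigma\ge\sigma^2n/(16\rho)$. It is therefore within $C\epsilon$ of $\mathcal R$.

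It follows that the scaled matrix of these vectors is within $C\epsilon\sqrt n$ of $V_*O$ in Frobenius norm, for some orthogonal $O$. By (4), projecting the rows cannot increase this distance. Thus $\sigma_r(V_*^\top\bar Y/n)\ge1/2$.

*The second run.* Put $V=\Sigma_2\bar Y/n=V_*G_2(V_*^\top\bar Y/n)$. Its column space is $\mathcal R$, and
$$\|Vy\|_\infty\ge\frac{\|Vy\|}{\sqrt n}\ge\frac{\sigma^2}{16\rho}\|y\|.$$
Given $\bar Y$, each entry of $\bar V$ is a sum of independent terms. The terms are bounded by $Cnb^2/Q$, and their total variance is at most $Cn/Q$. The mean is within $C\epsilon$ of the corresponding entry of $V$.

The scalar Bernstein inequality gives $\|\bar V-V\|_\infty\le C\epsilon$ with probability at least $1-2nre^{-x}$. So $\bar V$ is $C\epsilon$-accurate, and it suffices to take $\epsilon=c\xi$. ∎

**Proof of Proposition 1.** (a) For $|S|=K$, the map $\theta\mapsto\|\theta_S\|_\infty$ is a norm on $\mathcal R$. There are finitely many such sets, and all norms on $\mathcal R$ are equivalent.

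(b) With equal revenues, an optimal assortment consists of $K$ items of largest utility. The distinct hyperplanes $u^\top(v_j-v_{j'})=0$ cut the convex set into finitely many open cells. Each cell has one optimal assortment. A generic segment between two cells crosses one hyperplane at a time, and each crossing exchanges at most one item of the assortment.

Almost surely, no type lies on a hyperplane, and for large $m$ every cell contains $r$ independent types. Every block then has rank $r$. If $y\in\ker Z$, then on each optimal assortment $S$ we have $y_j=v_j^\top\beta_S$ for a unique $\beta_S$. Assortments of neighboring cells share at least $K-1\ge r$ items, so all the $\beta_S$ coincide.

Conversely, any $y$ of this form lies in $\ker Z$, whatever its coordinates on the unused items. Hence $\dim\ker Z$ is $r$ plus the number of unused items. ∎

## B. Proof of the Regret Upper Bound

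We state three lemmas, deduce Theorem 6, and then prove these lemmas and Lemma 2.

Call level $s$ of a review *accurate* if $|\hat\theta_j^s-\Theta_{ij}|\le\epsilon_s$ for all $j\in E_s$.

**Lemma 3 (Reviews).**

*(a) Suppose $|\hat z-F_i(S)|\le\eta$. If the threshold test returns $S$, then $S$ is optimal. If $S$ is optimal and $|S|<K$, the test returns it.*

*(b) If $\bar V$ is $\xi$-accurate, then $|R_{ij}|\le\Lambda B\xi$. If also $\xi\le1/(2\kappa)$, every $\kappa$-spanning incumbent passes the span test.*

*(c) Level $s$ is accurate if the earlier levels are accurate, its measurements succeed, and $|\hat R_{ij}-R_{ij}|\le\epsilon_s/2$ for all $j\in E_s$.*

*(d) Suppose levels $1,\dots,a$ are accurate, where $0\le a\le L$. Witnesses used at level $s$ have loss at most $8\epsilon_{\min(a,s-1)}$. The output $\hat S_L$ has loss at most $6\epsilon_a$, and it is optimal if $a=L$.*

**Lemma 4 (Warm-up).** *Given any history, the expected remaining length of the warm-up is at most $N_0$. If $\bar V$ is $\xi_0$-accurate, its expected regret is at most $C(m+m_0x_0)/\delta$. In that case all final incumbents are optimal with probability at least $1-12me^{-x_0}$.*

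An epoch *fails* at the first moment that a measurement, a threshold estimate or a spanner regression estimate misses its stated accuracy.

**Lemma 5 (Epochs).** *The following statements hold conditionally on the history before epoch $k$.*

*(a) At every moment, the expected remaining length of the epoch is at most $N_k^{11}$.*

*(b) The epoch fails with probability at most $N_k^{-29}$. If it does not fail, all its outputs are optimal.*

*(c) If all incumbents are optimal, the expected regret before failure is at most $Cx_k(m_0+\bar n)/\delta$. Here $\bar n=n_0$ if $N_k\ge2/\gamma$, and $\bar n=n$ otherwise.*

**Proof of Theorem 6.** If $T<\max(m,n)/\delta$, the bound follows from $\mathrm{Regret}(T)\le T$. Otherwise $x_0\le C\log(mn/\delta)\le C\log T$.

By Theorem 3, the initialization costs at most
$$C\Big(m+\frac{nx_0}{\delta^2}\Big)\log\frac1\delta,$$
and $m\log(1/\delta)\le m/\delta$. By Lemma 4, the warm-up costs at most $C(m+m_0\log T)/\delta+Cne^{-x_0}N_0$. The last term is at most one.

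At the start of epoch $k\ge1$, some incumbent is suboptimal with probability at most $N_{k-1}^{-29}$. For $k=1$ this follows from Theorem 3 and Lemma 4, and for $k>1$ from Lemma 5(b). By Lemma 5(a), suboptimal incumbents and failures contribute at most
$$\sum_{k\ge1}\big(N_{k-1}^{-29}+N_k^{-29}\big)N_k^{11}\le1.$$

The remaining regret is bounded by Lemma 5(c). An epoch with $N_k>T$ contributes none of it by time $T$, because it begins with $N_k$ periods of exploitation. Since $x_k$ doubles, $\sum_{k:N_k\le t}x_k\le60\log t$ for all $t\ge1$. Applying this at $t=T$ and at $t=\min\{T,2/\gamma\}$ gives
$$\frac C\delta\Big((m_0+n_0)\log T+n\log\min\{T,2/\gamma\}\Big).$$
The extra $Cn(\log2)/\delta$ is absorbed by the last term of the theorem. ∎

**Proof of Lemma 2.** (a) We may work in the span of the family. Start with three copies of a greedily chosen basis, and let $A=\sum_{p\in\mathcal P}\phi_p\phi_p^\top$.

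If some $\phi_p^\top A^{-1}\phi_p>1$, add that vector. This at least doubles $\det A$. The $3D+1$ leverage scores now sum to $D$, so one of them is at most $1/3$. Removing its vector retains at least two thirds of the determinant.

Each exchange thus gains a factor $4/3$. A greedy basis has volume within a factor $D!$ of the maximum. By the Cauchy–Binet formula, there are $O(D\log(2D))$ exchanges. At termination, take $w_{pp'}=\phi_{p'}^\top A^{-1}\phi_p$. Then $\sum_{p'}w_{pp'}^2=\phi_p^\top A^{-1}\phi_p\le1$.

(b) One repetition has variance at most $\epsilon^2$ and bias at most $(1+\sqrt{3D})\epsilon/\sqrt D\le3\epsilon$. It is within $5\epsilon$ with probability at least $3/4$. Hoeffding's inequality gives the claim for the median. ∎

**Proof of Lemma 3.** (a) Let $z=F_i(S)$. For any $S'$, the numerator in (2) equals
$$\sum_{j\in S'\setminus S}e^{\Theta_{ij}}(W_{ij}-z)-\sum_{j\in S\setminus S'}e^{\Theta_{ij}}(W_{ij}-z).$$
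If the test returns $S$, this gives $F_i(S')-z\le2\eta(1+Ke^B)<\delta$. So $S$ is optimal.

Conversely, let $S$ be optimal with $|S|<K$. Adding or removing one item shows that $W_{ij}\le z$ off $S$ and $W_{ij}\ge z$ on $S$. Hence the test returns $S$.

(b) Write $\Theta_i^\top=Vy$. Then $|R_{ij}|=|g_{ij}^\top(V-\bar V)y|\le\Lambda B\xi$. If $S$ is $\kappa$-spanning, then for every $y$,
$$\|(\bar Vy)_S\|_\infty\ge\frac{\|Vy\|_\infty}{2\kappa}\ge\frac{\|\bar Vy\|_\infty}{3\kappa}.$$
By separation, every $\bar v_j$ lies in $3\kappa$ times the convex hull of $\{\pm\bar v_l:l\in S\}$.

(c) We have $\Theta_{ij}=\sum_l\lambda_{jl}\Theta_{il}+R_{ij}$, so the error before clipping is at most $\epsilon_s$. The clipping interval contains $\Theta_{ij}$, so clipping cannot increase the error.

(d) The case $a=0$ is trivial, since losses are at most one. Let $S^*$ be optimal, with value $F^*$. Suppose $S^*\subset E_s$ and level $s$ is accurate. By (1),
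$$\hat F_s(S^*)\ge F^*-\epsilon_s\ge\hat F_s(\hat S_s)-2\epsilon_s.$$
Hence $S^*\subset E_{s+1}$, and $\hat S_s$ has loss at most $2\epsilon_s$. By induction this holds for all $s\le a$. At $s=L$ the loss is less than $\delta$, so it is zero.

Now let $s\ge a$. Clipping keeps $\hat\theta^s$ within $3\epsilon_a$ of $\Theta_i$ on $E_s$. Also $\hat S_s\subset E_{s+1}$, so
$$\hat F_{s+1}(\hat S_{s+1})\ge\hat F_s(\hat S_s)-\epsilon_s\qquad(s<L).$$
Therefore $\hat F_s(\hat S_s)\ge F^*-3\epsilon_a$. It follows that $\hat S_s$ has loss at most $6\epsilon_a$, and the witnesses retained at level $s$ have loss at most $8\epsilon_a$. For witnesses retained at a level $s<a$, apply the same argument with $s$ in place of $a$. ∎

**Proof of Lemma 4.** Level $s$ of a review uses at most $C(x+L-s)/\epsilon_s^2$ probes, whatever the features are. A whole review uses at most $Cx/\delta^2$ probes and test visits. By Lemma 1, the expected remaining length is always at most $Cm^2x_0/\delta^2\le N_0$.

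Now let $\bar V$ be $\xi_0$-accurate. Lemma 3(b) gives $|R_{ij}|\le\delta/16\le\epsilon_L/2$, so $\hat R=0$ is accurate enough at every level.

Consider an elimination at confidence $x$, conditionally on the history at its start. Let $a$ be the length of its initial run of accurate levels. By Lemma 3(c), $\mathbb P(a=s-1)\le e^{-x}4^{s-L}$ for $1\le s\le L$. Thus
$$\mathbb E[\epsilon_a;\,a<L]\le e^{-x}\sum_{s\le L}4^{s-L}\,2\epsilon_s\le4\epsilon_Le^{-x}\le\delta e^{-x}.$$
By Lemma 3(d), the output has expected loss at most $6\delta e^{-x}$. The largest loss of a witness used at level $s$ has expectation at most $8(\epsilon_{s-1}+\delta)\le C\epsilon_s$. That loss is determined before the level begins. The probes through witnesses therefore cost at most
$$C\sum_{s\le L}\frac{x+L-s}{\epsilon_s}\le\frac{Cx}\delta\tag{5}$$
in expectation.

Fix a type, and let $\bar\Delta_x$ be the expected loss of its incumbent after the review at confidence $x$. By Hoeffding's inequality, the threshold estimate misses accuracy $\eta$ with probability at most $2e^{-2x}\le e^{-x}$. Lemma 3(a) gives
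$$\bar\Delta_x\le e^{-x}(\bar\Delta_{x/2}+6\delta),$$
where the first term is absent at $x=1$. By induction, $\bar\Delta_x\le12\delta e^{-x}$. So the incumbent is suboptimal with probability at most $12e^{-x}$. This proves the last claim.

For this type, the tests and probes through incumbents cost at most
$$\sum_{x=2,4,\dots}\frac{Cx}{\delta^2}\cdot12\delta e^{-x/2}\le\frac C\delta.$$
Suppose the type is not deficient. A review with $x\ge2$ then uses witnesses only if its incumbent is suboptimal or its threshold estimate misses. This has probability at most $13e^{-x/2}$. Summing (5) with these weights, and adding the first review, gives $C/\delta$. For a deficient type, summing (5) directly gives $Cx_0/\delta$.

Finally, types that wait for the others to finish cost at most $12m\delta e^{-x_0}N_0\le1$ in total. ∎

**Proof of Lemma 5.** Write $N=N_k$ and $x=x_k$. We follow the epoch up to its first failure. In particular, we check the hypotheses of each spanner regression when it is run.

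*Relations.* Each estimated block has spectral error at most $\sqrt{m(r+1)}\,N^{-5}\le N^{-4}/2$. So for every retained block, $M_J$ has rank $r$, and its true kernel vector satisfies $\|\hat M_Jz_J\|\le N^{-4}/2$. The component of $z_J$ in the top $r$ right singular directions of $\hat M_J$ therefore has norm at most $N^{-3}/2$. After a choice of sign, the corresponding row of $\hat Z$ is within $N^{-3}$ of $z_J^\top$.

There are at most $m2^K\le N^2$ blocks. Hence $\hat Z$ is within $N^{-2}$ in spectral norm of the matrix of the corresponding true relations. For $\theta\in\mathcal R$ this gives
$$\|(I-\Pi)\theta\|\le N\|\hat Z\theta\|\le\|\theta\|/N.\tag{6}$$
In particular, $\Pi$ is injective on $\mathcal R$, and $d\ge r$.

Suppose the incumbents are optimal and $N\ge2/\gamma$. Then all blocks of rank $r$ are retained, and $\hat Z$ has at least $\operatorname{rank}Z$ singular values of size at least $1/N$. So $d\le r+n_0$. Thus, with optimal incumbents, we always have
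$$d\le r+\bar n.\tag{7}$$

*The shortcut.* If $d=r$, choose $V$ with columns in $\mathcal R$ and $\Pi V=\bar V$. By (6), $\bar V$ is $(\sqrt n/N)$-accurate, hence $\xi_0$-accurate. By Lemma 3, all levels are accurate and all outputs are optimal. In the next three steps we assume $d>r$.

*Anchors.* By (4), the average of $u_i^*u_i^{*\top}$ over the sampled types has mean squared Frobenius error at most $B^4/q$. The corresponding bound for the sampled items is $(B/\sigma)^4/q$. By Markov's inequality, with probability at least $3/4$ the two averages dominate $\sigma^2I/2$ and $I/2$. In that case $\sigma_r(A)\ge\sigma q/2$.

Successful measurements give $\|\hat A-A\|\le\sigma q/8$. So, whatever happened earlier, each trial is accepted with probability at least $3/4-q^2e^{-x}\ge1/2$. For the accepted trial, $H=P^\top AP'/q$ satisfies $\sigma_r(H)\ge\sigma/4$. Substituting $\Theta=U_*V_*^\top$ shows that
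$$\Theta=UH^{-1}V^\top.\tag{8}$$
The entries of $U$ and $V$ are bounded by $B$, and $V$ has column space $\mathcal R$. Since $Y^\top V=H^\top$,
$$\|Vy\|_\infty\ge\|H^\top y\|_\infty\ge\frac{\sigma}{4r}\|y\|_1.\tag{9}$$

*Coarse estimates.* The measurement of $H$ gives
$$\|\hat H^{-1}\|\le8/\sigma,\qquad\|\hat H^{-1}-H^{-1}\|\le1/\sqrt d.\tag{10}$$
For a column $v$ of $V$, (6) gives $|v_j-\langle\Pi e_j,v\rangle|\le B\sqrt n/N\le\zeta/(5\sqrt d)$. So Lemma 2(b) applies with $D=d$, and $\|\bar V-V\|_\infty\le\zeta$.

By (9), $\bar V$ is $(4r\zeta/\sigma)$-accurate, and $4r\zeta/\sigma\le1/(2\kappa)$. By Lemma 3(b), extending the utilities of an incumbent that passed the span test recovers its whole row to within $C\zeta$. For every continuing type and every active pair we therefore have
$$\|u_i-\bar u_i\|\le C\zeta,\qquad\|f_{ij}\|=\|(V-\bar V)^\top g_{ij}\|\le C\zeta.\tag{11}$$
These constants do not depend on the constant in the definition of $\zeta$.

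*Corrections.* Condition on everything before the regression at level $s$, and recall that $\epsilon=\epsilon_s/12\ge\delta/96$. By (8), $R_{ij}=u_i^\top H^{-1}f_{ij}$. The three averages in (3) are independent and unbiased. Hence $O_{ij}$ has mean
$$\begin{aligned}
\vartheta_{ij}&=R_{ij}-(u_i-\bar u_i)^\top\hat H^{-1}f_{ij}\\
&=\bar u_i^\top H^{-1}V^\top g_{ij}+(u_i-\bar u_i)^\top(H^{-1}-\hat H^{-1})f_{ij}.
\end{aligned}$$
The first line, with (10) and (11), gives $|\vartheta_{ij}-R_{ij}|\le C\zeta^2\le\epsilon$.

The features $\phi_{ij}$ lie in $\mathcal L\otimes\mathbb R^r$, which has dimension $rd$. For $\beta=VH^{-\top}$ we have $\langle\phi_{ij},\beta\rangle=\bar u_i^\top H^{-1}V^\top\Pi g_{ij}$. The second line, with (6), (10) and (11), gives
$$|\vartheta_{ij}-\langle\phi_{ij},\beta\rangle|\le\frac{C\sqrt n}{N}+\frac{C\zeta^2}{\sqrt d}\le\frac{\epsilon}{\sqrt{rd}}.$$

Take the constants in the sample sizes large enough and $\zeta^2/\delta$ small enough. Then $\operatorname{Var}\tilde R_{ij}\le\epsilon^2/2$, and by (11),
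$$\mathbb E\|\tilde u_i-\bar u_i\|^2\le\frac{\sigma\epsilon}{16},\qquad\mathbb E\|\tilde f_{ij}\|^2\le\frac{\sigma\epsilon}{16}.$$
By independence and (10), the product in (3) has second moment at most $\epsilon^2/4$. So $\operatorname{Var}O_{ij}\le\epsilon^2$.

Lemma 2(b) now applies, and a successful estimate satisfies $|\hat R_{ij}-R_{ij}|\le6\epsilon=\epsilon_s/2$. By Lemma 3, every level is accurate and every output is optimal. This conclusion does not require optimal incumbents.

*Length and failure probability.* Step 2 uses at most $CmxN^{10}$ probes. Apart from the anchor trials, the later steps use at most $C(m+n)x/\delta^2$ probes and test visits, even after a failure. At any moment, the expected number of remaining anchor trials is at most three. Lemma 1 and the choice of $N_0$ give (a).

The expected number of estimates made in the epoch is at most $CmnL\le N$. Given no earlier failure, each misses with probability at most $e^{-x}=N^{-30}$. This gives (b).

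*Regret.* Suppose all incumbents are optimal, so that offering them is free. Before failure, Lemma 3(a,b) shows that only deficient types continue past the threshold test and then fail the span test. By Lemma 3(d), the witnesses used at level $s$ have loss at most $16\epsilon_s$.

Each deficient type spends at most $Cx/\delta$ on $\bar u_i$. As in (5), it spends at most $Cx/\delta$ on the measurements in its elimination. If $d=r$, there is no other cost.

If $d>r$, the anchors cost $Cx$ in expectation, $\hat H$ costs $Cdx$, and $\bar V$ costs $Cdx/\delta$. The regression at level $s$ draws $Cdx$ observations. Each uses $C/\epsilon_s^2$ probes of loss at most $16\epsilon_s$, and $C/\epsilon_s$ probes of loss at most one. The regressions therefore cost at most
$$Cdx\sum_{s\le L}\frac1{\epsilon_s}\le\frac{Cdx}\delta.$$
When $d>r$, (7) forces $\bar n\ge1$ and $d\le(r+1)\bar n$. This gives (c). ∎

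## C. Proofs of the Regret Lower Bounds

Arrivals are uniform throughout this appendix. We use a testing inequality and a construction of revenues.

**Testing.** Take two instances with the same revenues and gap at least $\delta$. Suppose that each type in a set $I$ has a unique optimal assortment in each instance, and that the two assortments differ. Let $\mathrm{Reg}$ and $\mathrm{Reg}'$ be the regrets incurred on visits of these types. Let $\mathrm{KL}$ be the divergence from the law of the history in the first instance to its law in the second.

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$ (Lattimore and Szepesvári 2020, Theorem 14.2). Apply it to the event that the assortment chosen in period $t$, given $i_t=i$, is suboptimal in the first instance. Summing over $t\le T$ and $i\in I$ gives
$$\mathrm{Reg}+\mathrm{Reg}'\ge\frac{\delta T|I|}{2m}e^{-\mathrm{KL}}.\tag{12}$$

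Suppose the utilities differ by at most $\tau$. A second-order expansion of the log-partition function shows that one choice contributes at most $\tau^2/2$ to the divergence. By the chain rule,
$$\mathrm{KL}\le\frac{\tau^2}2\,\mathbb E\,\#\{t\le T:\text{an altered entry is offered in period }t\}.\tag{13}$$

**Revenues.** Let $z=1/4$, $a=z/(2K-1)$ and $\nu=(1+Ke^2)\delta$. Assume that $\nu\le a/4$. Define $\tau$ by $e^\tau(a-\nu)=a+\nu$, so that $\tau\le\min\{1,C\delta\}$.

An *active* type has $K-1$ *staples*, one *marginal* item and some *challengers*. Call $e^{\Theta_{ij}}(W_{ij}-z)$ the *score* of item $j$. At the base utilities, choose revenues so that staples have score $2a$, the marginal item has score $a$, and challengers have score $a-\nu$. All other items have revenue zero, and hence negative score. In our constructions the base utility is $0$ for staples and at least $-1$ otherwise, so all revenues lie in $[0,1]$.

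The staples and the marginal item have total score $z$. Every other assortment has total score at most $z-\nu$. By (2), this assortment is uniquely optimal, with gap at least $\delta$.

Now raise the utility of one challenger by $\tau$. Leave the utilities of the staples and the other challengers unchanged, and do not raise that of the marginal item. The staples and this challenger have total score $z+\nu$. Every other assortment has total score at most $z$. As long as utilities are at most $2$, (2) shows that the optimal assortment has changed and is again unique with gap at least $\delta$.

**Proof of Theorem 4.** We set $\Theta_{ij}=u_i^\top v_j$ with features in $\mathbb R^r$.

*Items.* There are four groups:

- $\lfloor n/(4r)\rfloor$ *background* items with each of the features $e_1,\dots,e_r$. One item of each feature is a *reference* item.
- $K-1$ staples, whose features are the first $K-1$ terms of $e_2,\dots,e_r,0,0,\dots$.
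- Two possible marginal items, $j^-$ with feature $-e_1$ and $j^0$ with feature $0$.
- The remaining items, called *candidates*, with feature $e_1$. There are at least $n/2$ of them.

Fix a set $\mathcal Q$ of $\min\{n_1,\lfloor n/2\rfloor\}$ candidates.

*Types.* There are $\lfloor m/(2r)\rfloor$ background types with each of the features $e_1,\dots,e_r$. The other types, at least $m/2$ in number, are active and have base feature $e_1$. The background submatrix is never changed, and it gives $\sigma_r(\Theta)\ge\sqrt{mn}/(6r)$.

A background type has revenue one on the first $\min(r,K)$ reference items and zero elsewhere, with one modification. If $n_1<n-r$, then $K>r$ and $m\ge2rn$. In that case, for each non-reference item $j\notin\mathcal Q$, reserve one background type of each feature. Give these types revenue one on $j$ as well.

The unique optimal assortment of a background type is its set of items with revenue one, and its gap is at least $c$. Each reserved group supplies a block of rank $r$. Its relation involves $j$ with a nonzero coefficient, and otherwise only reference items. These relations are independent, so $n_0\le|\mathcal Q|\le n_1$. If $n_1=n-r$, then $n_0\le n_1$ holds trivially.

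Every item feature used below is $0$, a signed coordinate vector, or $(1+\tau)e_1$. Thus $B=2$ suffices in both families. When $K\ge r$, the reference items are $2$-spanning. So are the staples together with $j^-$ or with any candidate.

*The family that varies types.* Give each active type one candidate as its challenger. Let $\min\{m_1,\#\text{active types}\}\ge m_1/2$ of the active types have marginal item $j^0$, and let the others have $j^-$. Independently for each active type, let $u_i$ be $e_1$ or $(1+\tau)e_1$. Every resulting instance has $m_0\le m_1$.

Compare two instances that differ only at type $i$, taking $u_i=e_1$ in the first. At horizon $\lceil m/\delta^2\rceil\le T$, (13) gives $\mathrm{KL}\le C$. By (12) and the monotonicity of regret, $\mathrm{Reg}+\mathrm{Reg}'\ge c/\delta$ at horizon $T$.

Suppose the marginal item is $j^0$. Then no altered entry belongs to the optimal assortment of the first instance. Every informative period costs at least $\delta$, so $\mathrm{KL}\le C\delta\,\mathrm{Reg}$ at horizon $T$. With $y=\delta(\mathrm{Reg}+\mathrm{Reg}')$, inequality (12) gives
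$$e^{(C+2)y}\ge2ye^{Cy}\ge T\delta^2/m.$$
Hence $y\ge c\log(T\delta^2/m)$. Sum over the active types and average over the family. The average regret is at least
$$\frac c\delta\Big(m+m_1\log\frac{T\delta^2}m\Big).\tag{14}$$

*The family that varies items.* Suppose $n_1\ge1$. Give every active type the marginal item $j^-$ and the challengers $\mathcal Q$. The family consists of the base instance and, for each $j\in\mathcal Q$, the instance with $v_j=(1+\tau)e_1$. If $K\ge r$, all these instances have $m_0=0$. If $K<r$, then $m_0\le m=m_1$.

Now let $\mathrm{Reg}$ and $\mathrm{Reg}'$ denote total regrets. In the base instance, no optimal assortment meets $\mathcal Q$. So some $j\in\mathcal Q$ is offered at most $K\,\mathrm{Reg}/(\delta|\mathcal Q|)$ times in expectation. For its alternative, (13) gives $\mathrm{KL}\le C\delta\,\mathrm{Reg}/|\mathcal Q|$.

Apply (12) to the set of active types, with $y=\delta(\mathrm{Reg}+\mathrm{Reg}')/|\mathcal Q|$. We get $4ye^{Cy}\ge T\delta^2/|\mathcal Q|$. Since $n_1/3\le|\mathcal Q|\le n$, one of the two instances has regret at least
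$$\frac c\delta\,n_1\log\frac{T\delta^2}n.\tag{15}$$
Take the union of the two families. The larger of (14) and (15) is at least half their sum, which proves the theorem. ∎

**Proof of Theorem 5.** Take the base matrix $\Theta=0$, and choose $\delta$ so that $\nu=a/4$. Make every type active, with the same staples and marginal item. The other $n-K\ge n/2$ items are challengers.

Let $g=\lceil m\sqrt{n/T}\rceil$. The range of $T$ gives $g\le m$ and $g\le2m\sqrt{n/T}$. Form $\lfloor m/g\rfloor$ disjoint groups of $g$ types. For each group $I$ and challenger $j$, consider the rank-one alternative $\tau\mathbf 1_Ie_j^\top$.

There are at least $mn/(4g)$ alternatives, and their altered entries are disjoint. In the base instance, offering any challenger costs at least $\delta$. By (13), some alternative has
$$\mathrm{KL}\le\frac{Cg\,\mathrm{Reg}}{mn}\le\frac{C\,\mathrm{Reg}}{\sqrt{nT}},$$
where $\mathrm{Reg}$ is the total regret in the base instance. With $y=(\mathrm{Reg}+\mathrm{Reg}')/\sqrt{nT}$, inequality (12) gives $y\ge(\delta/2)e^{-Cy}$. Therefore $y$ is bounded below by a positive constant that depends only on $K$. ∎
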